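# Sharp Asymptotic Critical Values for the Maximal Depth Test of Linearity at Small Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Aelst, Rousseeuw, Hubert and Struyf [13] test linearity in simple regression by the maximal regression depth. Their null hypothesis allows any independent errors with median zero. We study the worst case of this statistic over that hypothesis, for distinct design points and $n\to\infty$. Daniels' distribution gives a conservative bound. We prove that, at all levels below an absolute constant, the smallest valid fixed critical value is instead exactly a quantile of the range of Brownian motion. This holds for every design and for polynomial fits of every fixed degree $k\ge1$. For $k=0$, which is the test for the slope, Daniels' bound is sharp. The absolute constant is not explicit, but a second bound places the 5% critical value for $k\ge 1$ between 2.49 and 2.80, against Daniels' 3.02. Finally, we show that the permutation version of the test in [13] has asymptotic size at least $\alpha^{1/4+o(1)}$ as its nominal level $\alpha$ tends to zero.

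## 1 Introduction

Let $Z_n=\{(x_i,y_i);\,i=1,\dots,n\}$ be a dataset with $x_1<\dots<x_n$. A real function $f$ leaves the residuals $r_i=y_i-f(x_i)$. The following measure of fit is due to Rousseeuw and Hubert [12] for lines, and to [13] for general $f$.

**Definition 1.** The regression depth of $f$ is
$$\operatorname{rdepth}(f,Z_n)=\min_{0\le j\le n,\ \sigma=\pm1}\big(\#\{i\le j:\sigma r_i\ge0\}+\#\{i>j:\sigma r_i\le 0\}\big).$$
The *depth deficit* of degree $k$ is
$$D_{n,k}=n-2\max_f\operatorname{rdepth}(f,Z_n),$$
where $f$ runs over the polynomials of degree at most $k$.

Put $S_j=\sum_{i\le j}\operatorname{sign}(r_i)$, and let $n_0$ be the number of zero residuals. Counting signs gives
$$n-2\operatorname{rdepth}(f,Z_n)=\max_{0\le j\le n}|2S_j-S_n|-n_0. \tag{1}$$

The linearity test of [13, Section 4.3] rejects when $D_{n,1}$ is large. The test for the slope in [13, Section 4.1] rejects when $D_{n,0}$ is large, after the hypothesized trend is subtracted. For continuous errors the depth of the true line is distribution-free, but the maximal depth is not. How much the maximization gains depends on where the small errors lie. We ask how much of this gain is guaranteed when nothing is known about the errors except independence and zero medians.

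Section 2 describes the null hypothesis and the known bound. Section 3 constructs unfavourable error distributions and shows that they are least favourable at small levels. Section 4 applies them to the permutation test. The proofs are collected in the Appendix.

## 2 The null hypothesis and Daniels' bound

The hypothesis $H_k$ states that $y_i=f(x_i)+e_i$ for some polynomial $f$ of degree at most $k$. The $e_i$ are independent, with $P(e_i\ge0)\ge\frac12$ and $P(e_i\le0)\ge\frac12$. Thus $H_1$ is the null hypothesis of [13]. We fix $k$ and an arbitrary sequence of designs with distinct points, and put
$$\Pi_{n,k}(z)=\sup_{H_k}P(D_{n,k}>z\sqrt n),\qquad c_k(\alpha)=\inf\{z>0:\limsup_n\Pi_{n,k}(z)\le\alpha\}.$$
So $c_k(\alpha)$ is the smallest fixed critical value that is asymptotically valid on all of $H_k$.

Let $B$ be a standard Brownian motion on $[0,1]$, and define
$$A=\max_t|2B(t)-B(1)|,\qquad R=\max B-\min B .$$
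Write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. Daniels [6] and Feller [8] obtained, respectively,
$$P(A>z)=4z\sum_{j\ge0}\phi((2j+1)z),\qquad P(R>z)=8\sum_{j\ge1}(-1)^{j-1}j\,\bar\Phi(jz).$$

The deepest fit is at least as deep as the true one. Hence (1) and Donsker's theorem give
$$\limsup_n\Pi_{n,k}(z)\le P(A>z). \tag{2}$$
Calibrating at the true parameter in this way is the usual device for sign methods. It is used for the slope test in [13], for linear median regression by Coudin and Dufour [5], for convex median curves by Dümbgen [7], and for simplicial depth by Wellmann, Harmand and Müller [14]. The limit theory of the deepest fit (He and Portnoy [9], Bai and He [2]) needs regularity conditions and is not uniform over $H_1$. We know of no earlier improvement of (2) that holds on all of $H_1$.

## 3 Critical values

### 3.1 A lower bound

**Theorem 1.** *Fix $k\ge0$ and a sequence of designs with distinct points. There are independent centered Gaussian errors, with two different variances for each $n$, such that for all $z>0$*
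$$\liminf_nP(D_{n,k}>z\sqrt n)\ge\begin{cases}P(R>z)&\text{if }k\ge1,\\ P(A>z)&\text{if }k=0.\end{cases}$$

By (2), the p-value of the slope test in [13] therefore cannot be improved asymptotically.

For $k\ge1$, the example makes the first $\lceil n^{2/3}\rceil$ observations very precise. A deep polynomial must spend all its parameters on them. It can then shift the process $2S_j-S_n$ in (1) by a constant, but it cannot reduce the oscillation of that process over the remaining observations.

### 3.2 The exact value at small levels

Our main result says that, beyond a fixed threshold, no choice of error distributions is worse than this example.

**Theorem 2.** *There is an absolute constant $z_0$ such that, for every fixed $k\ge1$, every sequence of designs with distinct points and every $z\ge z_0$,*
$$\lim_{n\to\infty}\Pi_{n,k}(z)=P(R>z).$$
*Hence $c_k(\alpha)$ is the upper $\alpha$-quantile of $R$ for all $\alpha\le P(R>z_0)$.*

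This is an equality for each $z\ge z_0$, and the supremum includes skewed and discrete errors. In the worst case, fitting an intercept gains nothing, fitting a slope as well replaces $A$ by $R$, and further coefficients gain nothing more. Since $P(A>z)/P(R>z)\sim z^2/2$, the linearity test calibrated by (2) has asymptotic size $(1+o(1))\,\alpha/\log(1/\alpha)$ as $\alpha\to0$.

The proof approximates the deficit by the distance from a Brownian path to a nonlinear two-parameter family of drifts. This distance is not bounded by $R$ path by path. We compare the paths for which only the distance exceeds $z$ with those for which only $R$ does. If the latter are rare, the family must contain sharply localized drifts, and these make the former rarer still.

### 3.3 Conventional levels

We have not computed $z_0$, and our proof would give a large value. We do not know whether Theorem 2 holds at the 5% level. The following bound is explicit.

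**Theorem 3.** *For every fixed $k\ge1$, every sequence of designs with distinct points and every $z>1$,*
$$\limsup_n\Pi_{n,k}(z)\le 2P(R>z)+P(A>z+1)+320\,\bar\Phi(1.9z-1).$$

Table 1 evaluates the three bounds. At Daniels' 5% critical value, the asymptotic size lies between about 1.0% and 2.3%.

**Table 1.** Bounds on $c_k(\alpha)$ for $k\ge1$.

| $\alpha$ | Lower bound (Theorem 1) | Upper bound (Theorem 3) | Daniels' bound (2) |
|---|---|---|---|
| 0.05 | 2.498 | 2.80 | 3.02 |
| 0.01 | 3.023 | 3.26 | 3.56 |
| 0.001 | 3.662 | 3.86 | 4.20 |

## 4 The permutation test

In [13], the residuals of the deepest line are permuted at random among the $x_i$. The p-value is the probability that the permuted dataset has maximal depth no larger than the observed one. We take this probability over all $n!$ permutations.

Heteroscedasticity is known to distort permutation tests; see [15] for other specification statistics. Here the ratio of true size to nominal level is unbounded.

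**Theorem 4.** *There is an absolute constant $C_0$ with the following property. For every sequence of designs with distinct points and every $\alpha\in(0,1)$, under the Gaussian errors of Theorem 1 with $k=1$,*
$$\liminf_nP(\text{permutation p-value}\le\alpha)\ge P\Big(R>C_0+\sqrt{\tfrac12\log(1/\alpha)}\Big).$$
*The right side is $\alpha^{1/4+o(1)}$ as $\alpha\to0$.*

## Appendix

By regression invariance, the true polynomial may be taken to be zero. The letters $C$ and $c$, when used as multiplicative constants, are positive and absolute and may change from line to line.

### Proof of Theorem 1

Let $k\ge1$ and $m=\lceil n^{2/3}\rceil$. Give $e_i$ standard deviation $\nu_n$ for $i\le m$ and $1$ for $i>m$. By Lagrange interpolation there is $\kappa_n\in(0,1]$ such that every polynomial $f$ of degree at most $k$ satisfies $|f(x_i)|\ge\kappa_n\max_l|f(x_l)|$ for all but at most $k$ indices $i$. Choose $\nu_n$ so small that
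$$\max_{i\le m}|e_i|<\kappa_n\min_{i>m}|e_i|$$
with probability tending to one. On this event there are two possibilities for $f$.

* If $\max_l|f(x_l)|<\min_{i>m}|e_i|$, the residuals with $i>m$ have the signs of the errors.
* Otherwise all but at most $k$ of the first $m$ residuals have the nonzero sign of $-f(x_i)$. As $f$ changes sign at most $k$ times, at least $(m-k)/(2k+1)$ consecutive residuals have the same nonzero sign.

Almost surely $n_0\le k+1$ for all $f$. Also $\max_j|2S_j-S_n|\ge\max_{j,l}|S_j-S_l|$. So by (1), $D_{n,k}+k+1$ is at least the smaller of $(m-k)/(2k+1)$ and the range of a simple random walk with $n-m$ steps. Donsker's theorem gives the claim.

For $k=0$, use standard deviation $\nu_n$ on both the first $m$ and the last $m$ observations. As before, a constant $f$ either produces a run of length $m$ or leaves the middle signs unchanged. In the second case, for $m\le j\le n-m$, the two end blocks contribute to $2S_j-S_n$ the difference of their sign sums. By the Dvoretzky–Kiefer–Wolfowitz inequality this difference is $O_P(\sqrt m)=o_P(\sqrt n)$, uniformly in $f$. The middle block gives the limit $A$. ∎

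### Proof of Theorem 2

We first prove an inequality for Brownian motion (Proposition 1), and then transfer it to the data (Lemma 7).

**Paths.** A *path* is a continuous function $X:\mathbb R\to\mathbb R$ with $X(t+1)=-X(t)$. We write $\|X\|=\max|X|$. An *interval* is compact and has length at most 1, and $X([a,b])=X(b)-X(a)$. Two intervals are *adjacent* if they share an endpoint, have disjoint interiors and have total length at most 1.

Paths correspond to continuous functions $B$ on $[0,1]$ with $B(0)=0$, through $X(t)=B(t)-B(1)/2$. Under $P$, the function $B$ is Brownian motion. The increments of $X$ on any $[s,s+1]$ are then Brownian and determine $X$. So the law of $X$ is invariant under all shifts $X\mapsto X(\cdot+s)$. Put
$$R_s(X)=\max_{I\subset[s,s+1]}|X(I)|.$$
Then $R_{s+1}=R_s$, $R_0=R$ and $A=2\|X\|=\max_I|X(I)|$.

A *frame* is a triple $(I_-,I,I_+)=([a,b],[b,c],[c,a+1])$ with $a<b<c<a+1$. A path is *unimodal* if it is nondecreasing on some $[s,s+1]$. For a unimodal path $G$ and a frame,
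$$G(I_-)>0\ \text{ and }\ G(I_+)>0\quad\Longrightarrow\quad G\text{ is nondecreasing on }I. \tag{3}$$
Indeed, $I_-$ and $I_+$ each meet one of the sets $(s+2j,s+2j+1)$, $j\in\mathbb Z$. It must be the same one, because the frame has length 1.

**Families.** Let $n\ge2$. Let $\psi_1,\dots,\psi_n$ be $C^1$ bijections of $\mathbb R$ with $\psi_i'>0$ and $\psi_i(0)=0$. For an affine function $\theta$, let $G_\theta$ be the path that is linear on each cell $[(i-1)/n,i/n]$, with increment $\psi_i(\theta(x_i))$ there. We call $\mathcal G=\{G_\theta\}$ a *family*.

An affine function changes sign at most once. Hence every difference $G_\theta-G_{\theta'}$ is unimodal, and so is $G_\theta=G_\theta-G_0$. Since $\|G_\theta\|\to\infty$ as $\theta\to\infty$, we can define
$$\Delta(X)=2\min_{G\in\mathcal G}\|X-G\|.$$

**Proposition 1.** *There is an absolute constant $z_1$ such that $P(\Delta>z)\le P(R>z)$ for every family and every $z\ge z_1$.*

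The proof needs six lemmas. The first is a version of Chebyshev's alternation theorem; see Rice [11] for nonlinear families.

**Lemma 1.** *If $\Delta=\Delta(X)>0$, there are $G\in\mathcal G$ and a frame such that $G$ is nondecreasing on a unit interval containing $I$, and*
$$X(I)=\Delta+G(I),\qquad G(I_\pm)=\Delta+X(I_\pm). \tag{4}$$

*Proof.* Let $G=G_\theta$ be a minimizer and $Y=X-G$. Let $M=\{t:Y(t)=\Delta/2\}$, so that $Y$ is minimal exactly on $M+1$. Choose $a\in M$ and $b\in M+1$ with $a<b$ and no point of either set in $(a,b)$. We claim that $M$ has a point $c\in(b,a+1)$.

Suppose not, and take $t\in(a,b)$. Then $M$ misses $[t,t+1]$, so $M\subset(t-1,t)+2\mathbb Z$. The derivative $\dot G$ of $G_\theta$ in the direction of an affine function $\zeta$ has the increments $\psi_i'(\theta(x_i))\zeta(x_i)$. It is linear in $\zeta$, so some $\zeta\ne0$ gives $\dot G(t)=0$.

This $\dot G$ is nonzero and unimodal, and it can be flat only where it is extremal. Its zero set is therefore $t+\mathbb Z$. After changing the sign of $\zeta$ if necessary, $\dot G>0$ on $M$. Then $\|X-G_{\theta+\varepsilon\zeta}\|<\|Y\|$ for small $\varepsilon>0$, a contradiction.

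The integer translates of $a,b,c$ are thus alternately maximum and minimum points of $Y$. A unit interval on which $G$ is nondecreasing contains three consecutive ones, hence a minimum followed by a maximum. These two points and their neighbours form a frame with $Y(I)=\Delta$ and $Y(I_\pm)=-\Delta$. ∎

Call $I$ a *$\tau$-hollow* if it is the middle interval of a frame and some $G\in\mathcal G$ is nondecreasing on $I$, with $G(I)<\tau$ and $G(I_\pm)>\tau$. Let $I^c$ be the closed arc of $\mathbb R/\mathbb Z$ complementary to the interior of $I$.

**Lemma 2.** *If $I$ and $I'$ are $\tau$-hollows, then $I^c$ and $I'^c$ intersect.*

*Proof.* Suppose not, and let $G,G'$ be the corresponding members of $\mathcal G$. Integer translates of $I_-$ and $I_+$ lie in $I'$, so $|G'(I_\pm)|<\tau<G(I_\pm)$. By (3), $G-G'$ is nondecreasing on $I$.

An integer translate of $I'_+\cup(I'_-+1)$ lies in $I$. One of its two pieces, say $L$, has $G'(L)>\tau$. Since $G(L)\le G(I)<\tau$, this is a contradiction. ∎

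From now until the end of the proof of Proposition 1, $z$ exceeds a large absolute constant. Let $\mathcal B$ be the set of paths for which one of the following holds:

* $|X(I)|\ge z$ for some $I$ of length at most $2/3$;
* $|X(I)-X(I')|\ge3z/2$ for some adjacent $I,I'$, one of which may be a point.

Let $\mathcal B^+$ be the same set with both thresholds lowered by 2.

The Borell–TIS inequality [1, Theorem 2.1.1] states that the supremum $W$ of an almost surely bounded centered Gaussian process with variances at most $\sigma^2$ has finite mean and satisfies $P(W>EW+y)\le e^{-y^2/2\sigma^2}$. The two variances here are at most $2/3$ and $1$. Hence
$$P(\mathcal B^+)\le Ce^{-0.7z^2}. \tag{5}$$

Suppose that $\Delta(X)>z$ and $X\notin\mathcal B$, and take the frame of Lemma 1. By (4) we have $X(I)>z$, so $|I|>2/3$. Moreover $G(I)<z/2$, and $G(I_\pm)>\Delta+X(I)-3z/2>z/2$. So $I$ is a $z/2$-hollow of length greater than $2/3$.

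The complementary arcs of all such hollows have length below $1/3$, and they intersect pairwise by Lemma 2. They all lie within distance $1/3$ of any one of them, hence in a proper subarc of the circle. By Helly's theorem on the line they have a common point.

We shift the family so that this point is 0, making no shift if there are no such hollows. This preserves the law of $\Delta$, the unimodality of differences and Lemma 1. We obtain:
$$\text{if }\Delta(X)>z\text{ and }X\notin\mathcal B,\text{ then the interval }I\text{ of Lemma 1 has no integer in its interior.} \tag{6}$$

Define
$$\Gamma=\{\Delta\le z<R\},\qquad\Lambda=\{R\le z<\Delta\}.$$
We must prove $P(\Lambda)\le P(\Gamma)$. By (6), $\Lambda\subset\mathcal B$. Fix any number
$$\gamma>C_1e^{0.53z^2}P(\Gamma), \tag{7}$$
where $C_1$ is a sufficiently large absolute constant.

**Lemma 3.** *Let $0<\delta_1,\delta_2\le1/10$ and $0<\rho\le\min(\delta_1,\delta_2)$, with $\rho\delta_1\delta_2>\gamma$. Then some $G'\in\mathcal G$ has total variation at most $\rho$ on $[\delta_2^2,1-\delta_1^2]$ and satisfies*
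$$G'(L_1)\ge z-8(\delta_1+\delta_2),\qquad -G'(L_2)\ge z-8(\delta_1+\delta_2)$$
*for two intervals $L_1,L_2\subset[-\delta_1^2,\delta_2^2]$.*

*Proof.* Put $\lambda=1/50$. Call a function $\beta$ on $[0,\lambda]$ *$\delta$-good* if
$$|\beta|\le4\delta\text{ on }[0,\delta^2],\qquad\beta(\delta^2)\ge3\delta,\qquad2\delta<\beta<3\text{ on }[\delta^2,\lambda],\qquad\beta(\lambda)>2.$$
For $\delta\le1/10$, Brownian motion is $\delta$-good with probability at least $c\delta$. Indeed, the first two conditions have constant probability by scaling. The remaining time lies in $[1/100,1/50]$. For such times, the transition density killed outside $(2\delta,3)$ is at least $c$ times the product of the distances of its two arguments from the boundary.

Consider the event on which:

* $B(t)$ is $\delta_2$-good and $B(1)-B(1-t)$ is $\delta_1$-good;
* on $[\lambda,1-\lambda]$, $B$ stays within 1 of its chord;
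* $\max_{[1-\lambda,1]}B-\min_{[0,\lambda]}B\in(z,z+\rho)$.

The two end pieces, the middle bridge and $B(1-\lambda)-B(\lambda)\sim N(0,0.96)$ are independent. Given good end pieces, the last condition confines this normal variable to a subinterval of $(z-7,z-3)$ of length $\rho$. The event therefore has probability at least $c\rho\delta_1\delta_2e^{-0.53z^2}$, which exceeds $P(\Gamma)$ by (7). Since $R>z$ on the event, it contains a path $X$ with $\Delta(X)>z$.

For this path, $B>2\delta_2$ on $[\delta_2^2,1]$ and $B<B(1)-2\delta_1$ on $[0,1-\delta_1^2]$. In particular $R<z+\rho$. Also $B$ is within 8 of the function that rises linearly from 0 to $z$ on $[\lambda,1-\lambda]$ and is constant on both sides. For large $z$ it follows that $X\notin\mathcal B$ and that $B$ has no increment below $-z$.

Take $G'$ and a frame from Lemma 1. By (6), after a translation by an even integer, $I=[b,c]\subset[0,1]$. From $X(I)>z>R-\rho$ we get $B(b)<\rho$ and $B(c)>B(1)-\rho$. Thus $b<\delta_2^2$ and $c>1-\delta_1^2$. By (4), $G'(I)<\rho$, which gives the bound on the total variation.

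Finally, $L_1=I_-$ and $L_2=I_+-1$ lie in $[-\delta_1^2,\delta_2^2]$. There $X$ oscillates by at most $8(\delta_1+\delta_2)$, so (4) gives the remaining claims. ∎

The next three lemmas concern Brownian motion only. Put
$$K(X)=\sup_I|X(I)|/|I|^{1/3}.$$
This is shift invariant and has finite moments of all orders. Let $h_J$ be the path that rises linearly by 1 on $J$ and is locally constant outside $J+\mathbb Z$. Call a set $\mathcal A$ of paths *$\rho$-thin* if every $X\in\mathcal A$ has an interval $I$ with $X(I)\ge1$ such that $X+sh_J\notin\mathcal A$ for all nondegenerate $J\subset I$ and all $s>\rho$.

**Lemma 4.** *Let $\mathcal A$ be a $\rho$-thin Borel set on which $K\le N$, where $N$ is a positive integer. Let $0<\eta\le1$. If a Borel set $\mathcal A'$ contains $X+Y$ whenever $X\in\mathcal A$ and $K(Y)\le\eta$, then*
$$P(\mathcal A)\le CN^7(\rho/\eta)\,P(\mathcal A').$$

*Proof.* Divide $[0,2]$ into $4N^3$ intervals $J$ of length $\mu=1/(2N^3)$. Let $\mathcal A_J$ consist of those $X\in\mathcal A$ for which $X+2j\rho h_J\notin\mathcal A$ for all integers $j\ge1$. An interval with $X(I)\ge1$ has length at least $N^{-3}$, so the sets $\mathcal A_J$ cover $\mathcal A$.

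Consider the translates $\mathcal A_J+sh_J$ with $s\in\{0,2\rho,4\rho,\dots\}$ and $s\le\eta\mu/N$. They are disjoint, and there are at least $\eta\mu/(2N\rho)$ of them. They lie in $\mathcal A'$ because $K(h_J)=\mu^{-1/3}$. By the Cameron–Martin formula,
$$P(\mathcal A_J+sh_J)=E\big[e^{-sX(J)/\mu-s^2/(2\mu)};\,\mathcal A_J\big]\ge e^{-2}P(\mathcal A_J).$$
Sum over $s$, and then over $J$. ∎

**Lemma 5.** *If an event $\mathcal D$ and a random variable $\ell\ge0$ are shift invariant, then*
$$P(\mathcal D,\ R\le z,\ R_s>z\text{ for some }|s|\le\ell)\le2E[\ell;\mathcal D].$$

*Proof.* Let $X$ be maximal at $t^*$. For $t\in[t^*-1,t^*]$,
$$R_t=\|X\|+\max\Big(\max_{[t^*-1,t]}X,\ -\min_{[t,t^*]}X\Big).$$
One term in the maximum is nondecreasing in $t$ and the other is nonincreasing. So $\{t\in[t^*-1,t^*]:R_t\le z\}$ is an interval or is empty. If $R_t\le z<R_{t+s}$ for some $|s|\le\ell$, then $t$ is within $\ell$ of an endpoint of this interval. These $t$ have measure at most $2\ell$ per period. Now average over a uniformly distributed shift. ∎

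**Lemma 6.** *Let $\mathcal E(\varepsilon)=\{|R-z|\le\varepsilon,\ \min B\ge-\varepsilon,\ |B(1)|\le\varepsilon\}$. For $0<\varepsilon\le2$ and large $z$,*
$$P(\mathcal E(\varepsilon))\le C\varepsilon^4e^{-z^2}.$$

*Proof.* Let $a<0<b$ and $r=b-a$. By the reflection principle, on the event that $B$ stays in $(a,b)$, the density of $B(1)$ is $\sum_{j\in\mathbb Z}[\phi(x+2jr)-\phi(x-2a+2jr)]$. Applying $-\partial_a\partial_b$ gives the joint density of $(\min B,\max B,B(1))$:
$$\sum_{j\ne0}\big[4j^2\phi''(x+2jr)-4j(j+1)\phi''(x-2a+2jr)\big].$$
This expression vanishes at $a=x=0$, because $\phi''$ is even. By the mean value theorem it is at most $C\varepsilon e^{-z^2}$ when $|a|,|x|,|r-z|\le\varepsilon$. That region has volume at most $8\varepsilon^3$. ∎

**Proof of Proposition 1.** Let $X\in\Lambda$, and take $G$ and a frame from Lemma 1. Since $X(I)>z\ge R$, we have $I=[j-u,j+v]$ for an integer $j$ and some $u,v>0$. Put
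$$p=z-X([j-u,j]),\qquad q=z-X([j,j+v]),\qquad w=z+\min\big(X(I_-),X(I_+)\big).$$
None of these four intervals has an integer in its interior, so $p,q,w\ge z-R\ge0$. By (4),
$$G(I)<z-p-q,\qquad G(I_\pm)>w. \tag{8}$$

Suppose that $0<\delta_1,\delta_2\le1/10$, that $\delta_1^2\le u$ and $\delta_2^2\le v$, and that $8(\delta_1+\delta_2)\le p+q$. We claim that
$$\min(w,\delta_1,\delta_2)\,\delta_1\delta_2\le\gamma. \tag{9}$$
Otherwise Lemma 3 applies with $\rho=\min(w,\delta_1,\delta_2)$. Integer translates of $I_\pm$ lie in $[\delta_2^2,1-\delta_1^2]$, so $|G'(I_\pm)|\le w<G(I_\pm)$. By (3), $G-G'$ is nondecreasing on $I$. Take $L=L_1+j$ if $j$ is even and $L=L_2+j$ if $j$ is odd. Then $L\subset I$ and
$$G(I)\ge G(L)\ge G'(L)\ge z-p-q.$$
This contradicts (8) and proves (9).

Below, $N$ runs over $4,8,16,\dots$ and $\mathcal K_N=\{N/2<K\le N\}$. These sets cover $\mathcal B$ up to a null set.

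*Case 1: $p+q\ge1$.* Apply (9) with $\delta_1=\sqrt u/16$ and $\delta_2=\sqrt v/16$. Let $d=\min(u,v)$. Since $X(I)\ge1$, we have $\max(u,v)\ge1/(2K^3)$. Hence
$$\min(w,\sqrt d)\,\sqrt d\le C_2\gamma K^2 \tag{10}$$
for an absolute constant $C_2$.

Define the shift invariant quantity
$$F(X)=\inf\{z-|X(J')|:\ J,J'\text{ adjacent},\ |X(J)|>z\},$$
with $\inf\emptyset=\infty$. At most one of two adjacent intervals has an integer in its interior. As $R\le z$, our path therefore has $0\le F\le w$. By (10),
$$d\le\ell:=C_2\gamma K^2+\min\{1,(C_2\gamma K^2/F)^2\}.$$
Both $R_{-u}$ and $R_v$ exceed $z$. By Lemma 5, the paths of Case 1 have probability at most $2E[\ell;\,\mathcal B,\,F\ge0]$.

For $\rho\le1$, the set $\mathcal B\cap\mathcal K_N\cap\{0\le F\le\rho\}$ is $2\rho$-thin. Indeed, each of its paths has adjacent $J,J'$ with $|X(J)|>z$ and, after a translation by 1 if needed, $X(J')>z-2\rho$. Adding a rise of more than $2\rho$ inside $J'$ leaves $X(J)$ unchanged and makes $F$ negative. Lemma 4 with $\eta=1$ gives
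$$P(\mathcal B,\ \mathcal K_N,\ 0\le F\le\rho)\le CN^7\rho\,P(\mathcal B^+,\ K>N/4).$$
For $\rho>1$ this inequality is trivial.

For $F\ge0$ and $t>0$ we have $\min\{1,(t/F)^2\}\le\sum_{i\ge0}4^{1-i}\,1\{F\le2^it\}$. Use this on $\mathcal K_N$ with $t=C_2\gamma N^2$, and sum over $N$. By Hölder's inequality and (5),
$$E[\ell;\,\mathcal B,\,F\ge0]\le C\gamma\,E[K^9;\mathcal B^+]\le C\gamma\,P(\mathcal B^+)^{0.9}\le C\gamma e^{-0.63z^2}.$$

*Case 2: $p+q<1$.* Apart from the null event $R=z$, we have $\varepsilon/2<p+q\le\varepsilon$ for some $\varepsilon\in\{1,\frac12,\frac14,\dots\}$. Let $X\in\mathcal K_N$. Both parts of $I$ carry an increment of at least 1, so $u,v\ge N^{-3}$. Thus (9) applies with $\delta_1=\delta_2=\delta=\varepsilon/(32N^2)$, and
$$z-R\le\min(w,\varepsilon)\le32N^2\min(w,\delta)\le\rho:=2^{15}N^6\gamma/\varepsilon^2.$$

The function $B$ of the path $(-1)^jX$ satisfies $B(v)=z-q$ and $B(1-u)-B(1)=z-p$. As $R\le z$, this implies $\min B\ge-q$ and $-q\le B(1)\le p$. So $X$ or $-X$ belongs to
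$$\mathcal A=\mathcal E(\varepsilon)\cap\mathcal K_N\cap\{z-\rho\le R\le z\}.$$
This set is $\rho$-thin, as one sees by taking an interval in $[0,1]$ or $[1,2]$ with increment $R$. Lemma 4 with $\eta=\varepsilon$ gives
$$P(\mathcal A)\le CN^{13}\gamma\,\varepsilon^{-3}P(\mathcal E(2\varepsilon),\ K>N/4).$$
Sum over $N$ and $\varepsilon$, and use Hölder's inequality and Lemma 6. The paths of Case 2 have probability at most
$$C\gamma\sum_\varepsilon\varepsilon^{-3}E[K^{13};\mathcal E(2\varepsilon)]\le C\gamma\sum_\varepsilon\varepsilon^{-3}\big(\varepsilon^4e^{-z^2}\big)^{0.9}\le C\gamma e^{-0.9z^2}.$$

Add the two cases and let $\gamma$ decrease to the bound in (7). We get
$$P(\Lambda)\le Ce^{-0.1z^2}P(\Gamma).$$
No constant depends on the family. Hence $P(\Lambda)\le P(\Gamma)$ for all $z$ above an absolute constant. ∎

**Lemma 7.** *For $k\ge1$ and $z'<z$,*
$$\limsup_n\Pi_{n,k}(z)\le\sup_{\mathcal G}P(\Delta>z'),$$
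*where the supremum is over all families.*

*Proof.* Since $D_{n,k}\le D_{n,1}$ and the true polynomial is zero, we may take $k=1$.

Let $Q_i$ be the quantile function of $e_i$. Represent $e_i$ as $Q_i(\frac12+\sigma_iU_i)$, with independent fair signs $\sigma_i$ and uniform variables $U_i$ on $(0,\frac12)$. We condition on the $U_i$. Then $\sigma_i$ selects one of two fixed values $y_i^-\le0\le y_i^+$.

The maximal depth is attained by a line through two observations. A small perturbation of the responses preserves the nonzero residual signs of all such lines, so it cannot decrease $D_{n,1}$. We may therefore assume that $y_i^-<0<y_i^+$ and that no nonvertical line contains three of the points $(x_i,y_i^\pm)$.

Let $\chi_i(y)=1\{y>y_i^+\}-1\{y<y_i^-\}$. For small $\varepsilon>0$, let $\tilde\chi_i$ be smooth, nondecreasing, and equal to $\chi_i$ except within $\varepsilon$ of $y_i^\pm$. We use the family given by
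$$\psi_i(y)=n^{-1/2}(\tilde\chi_i(y)+\varepsilon y).$$
Let $X_n$ be the piecewise linear path with increments $\sigma_i/\sqrt n$. With probability tending to one, $4\|X_n\|\le\log n$.

On this event, let $G_\theta$ be a closest member to $X_n$. Then $\|G_\theta\|\le2\|X_n\|$, and unimodality gives
$$\sum_i|\psi_i(\theta(x_i))|=2\|G_\theta\|\le\log n. \tag{11}$$
So at most $\sqrt n\log n$ indices have $|\tilde\chi_i(\theta(x_i))|=1$. For large $n$, at least two indices therefore have $\theta(x_i)\in[y_i^--1,y_i^++1]$. Thus $\theta$ lies in a compact set that depends on neither $\varepsilon$ nor the signs. Choose $\varepsilon$ so small that, on this set, $\varepsilon\sum_i|\theta(x_i)|\le1$ and at most two indices have $\theta(x_i)$ within $\varepsilon$ of $y_i^\pm$.

Let $T=\{i:\chi_i(\theta(x_i))\ne0\}$, so that $|T|\le\sqrt n\log n+2$. With at most two exceptions, the residual signs of $\theta$ are
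$$\sigma_i-\chi_i(\theta(x_i))-\sigma_i1\{i\in T\}.$$
The set $T$ belongs to a list of $O(n^2)$ sets that does not depend on the signs, since it is determined by a face of a fixed arrangement of $2n$ lines. Apply Hoeffding's inequality and a union bound over $j$ and over the sets of the stated size in this list. It follows that $\max_j|\sum_{i\le j,\,i\in T}\sigma_i|\le n^{1/3}$ with probability $1-o(1)$.

By (1), with probability $1-o(1)$,
$$D_{n,1}\le\sqrt n\,\Delta(X_n)+O(n^{1/3}), \tag{12}$$
uniformly in the design and the $y_i^\pm$. Finally, $X_n$ can be coupled with the Brownian path $X$ so that $\|X_n-X\|\to0$ in probability. This proves the lemma, because $\Delta$ is 2-Lipschitz for every family. ∎

Take $z_0=z_1+1$ and let $z'\uparrow z$. Lemma 7 and Proposition 1 give the upper bound in Theorem 2, and Theorem 1 gives the lower bound. ∎

### Proof of Theorem 3

By Lemma 7 and continuity, it suffices to prove the stated bound for $P(\Delta>z)$, for an arbitrary family.

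Consider the complementary arcs of the 1-hollows, together with their limits. By Lemma 2 they intersect pairwise. Take a shortest one, with endpoints $t_0,t_1$; if there are none, choose $t_0,t_1$ arbitrarily. Every arc in the collection meets the shortest one and is not contained in its interior. So it contains $t_0$ or $t_1$.

Let $\Delta(X)>z$, and take the frame of Lemma 1. If $I$ is a 1-hollow, then $R_{t_0}>z$ or $R_{t_1}>z$. If $G(I)\ge1$, then $A>z+1$. These events give the first two terms of the bound.

What remains is the event that $R_{t_0}\le z$ and that some frame has $X(I)>z$ and $\min(X(I_-),X(I_+))<1-z$. By shift invariance we take $t_0=0$. The symmetries $X\mapsto X(\cdot+1)$ and $X(t)\mapsto-X(-t)$ allow us to assume, at the cost of a factor 4, that $I=[-u,v]$ with $u,v>0$, and that $X(I_+)<1-z$ where $I_+=[v,v']$. Then $v<v'<1-u$ and $0<B(v)\le z$.

Choose $j\in\{0,\dots,9\}$ with $jz/10<B(v)\le(j+1)z/10$. By time 1, the function $B$ successively

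* hits the level $jz/10$,
* falls by $z-1$ from its running maximum since that time,
* falls by $(9-j)z/10$ from its running maximum since the end of the previous step.

The three waiting times are independent. By Lévy's theorem [10], the time needed to fall by $y$ from the running maximum has the law of the exit time from $(-y,y)$. Its distribution function is thus at most twice that of the hitting time of $y$.

The three distances add up to $1.9z-1$. So the probability for a given $j$ is at most four times the probability of hitting $1.9z-1$ by time 1, that is, at most $8\bar\Phi(1.9z-1)$. The total is $4\cdot10\cdot8\,\bar\Phi(1.9z-1)$. ∎

### Proof of Theorem 4

Fix any residuals $r_1,\dots,r_n$. Let $D^*$ be the deficit of degree 1 of the dataset $\{(x_i,r_{\pi(i)})\}$, where $\pi$ is a uniform permutation. We bound $D^*$ uniformly in the $r_j$. As in Lemma 7 we may make the $r_j$ distinct. After subtracting a constant, $\lfloor n/2\rfloor$ of them are negative and the others are positive.

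Put $\sigma_i=\operatorname{sign}(r_{\pi(i)})$, and let $X_n$ have the increments $\sigma_i/\sqrt n$. By the invariance principle for sampling without replacement [3, Section 24], $X_n$ converges in law to the path $X^\circ$ of a Brownian bridge. Define
$$\chi(y)=\frac1n\sum_j[\operatorname{sign}(r_j)-\operatorname{sign}(r_j-y)].$$
Choose a smooth nondecreasing $\tilde\chi$ within $2/n$ of $\chi$, with $\tilde\chi(0)=0$. For all $i$ use the same function $\psi_i(y)=n^{-1/2}(\tilde\chi(y)+\varepsilon y)$.

With probability $1-o(1)$, inequality (11) holds for a minimizer $\theta$. Then $\sum_i|\chi(\theta(x_i))|\le\sqrt n\log n+2$. At least two of the $\theta(x_i)$ lie in $[\min_j r_j,\max_j r_j]$. So $\theta$ again lies in a fixed compact set, and we can arrange $\varepsilon\sum_i|\theta(x_i)|\le1$.

The $i$th residual sign of $\theta$ is $\sigma_i-a_{i\pi(i)}$, where
$$a_{ij}=\operatorname{sign}(r_j)-\operatorname{sign}(r_j-\theta(x_i)).$$
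Row $i$ of this array has average $\chi(\theta(x_i))$, and its entries lie either all in $[0,2]$ or all in $[-2,0]$. As $\theta$ varies, only $O(n^4)$ arrays occur.

Chatterjee [4, Proposition 1.1] proved that $W=\sum_ib_{i\pi(i)}$, with fixed $b_{ij}\in[0,1]$, satisfies
$$P(|W-EW|\ge t)\le2\exp\big(-t^2/(4EW+2t)\big).$$
Apply this with $t=n^{1/3}$ and $b_{ij}=|a_{ij}|/2$, separately to the nonnegative and the nonpositive rows in each partial sum. For the arrays that concern us, $EW\le\sqrt n\log n$. A union bound shows that (12) holds for $D^*$, uniformly in the $r_j$.

Since all $\psi_i$ are equal, the slope of $G_\theta$ is monotone on $[0,1]$. On a unit interval where $G_\theta$ is nondecreasing, its slope is therefore first nondecreasing and then nonincreasing. On the two neighbouring unit intervals the slope is nonpositive. So in Lemma 1, one of the intervals $I'=I_\pm$ satisfies $G(I)/|I|\ge G(I')/|I'|$. Inserting (4) gives
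$$\Delta(X)\le V(X):=\sup_{I,I'\text{ adjacent}}\frac{|I'|X(I)-|I|X(I')}{|I|+|I'|}.$$

For Brownian motion, each variable in this supremum has variance $|I||I'|/(|I|+|I'|)\le\frac14$. Conditioning on $B(1)=0$ can only reduce the variance. By the Borell–TIS inequality,
$$P\big(V(X^\circ)\ge EV(X^\circ)+y\big)\le e^{-2y^2}.$$

Take $C_0=EV(X^\circ)+1$ and $z=C_0+\sqrt{\frac12\log(1/\alpha)}$. As $V$ is continuous, for all large $n$ we have $P(D^*\ge z\sqrt n)\le\alpha$, whatever the residuals. The permutation test therefore rejects whenever $D_{n,1}>z\sqrt n$, and Theorem 1 gives the stated inequality. The last assertion follows from $\log P(R>z)\sim-z^2/2$. ∎
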